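\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx,algorithm,algorithmic,pifont,enumitem,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\regret}{\mathfrak{R}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\Yes}{\ding{51}}
\newcommand{\No}{\ding{55}}

\title{A Short Proof of Parameter-free Regret Bounds for the\\ Stochastically Extended Adversarial Model}
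\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the parameter-free regret bounds that Wang, Barik, Zhao and Tan state for the Stochastically Extended Adversarial (SEA) model. We replace their algorithms by one optimistic follow-the-regularized-leader update, whose regularizer depends on a single running scalar. On any closed convex domain containing the origin, its expected regret against a comparator $u$ is $\tO\big((1+L^2)\|u\|^2+\|u\|(\sqrt{\sigma^2_{1:T}}+\sqrt{\Sigma^2_{1:T}})+1+G^2\big)$. Here $\sigma^2_{1:T}$ and $\Sigma^2_{1:T}$ measure the noise and the drift of the gradients. The learner knows neither the diameter, the Lipschitz constant $G$, the smoothness $L$, nor the horizon $T$, so this one bound yields both of their parameter-free guarantees. The proof is a one-round inequality, obtained from AM--GM, followed by a telescoping sum. It uses no ensemble, clipping or restarts, and it invokes no earlier regret bound.
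\end{abstract}

\section{Introduction}
In online convex optimization (OCO)~\cite{orabona}, a learner plays points $x_1,x_2,\dots$ of a convex set $\cX\subseteq\R^d$ and must commit to $x_t$ before seeing the loss $f_t$. Its \emph{regret} against $u\in\cX$ is $\regret_T(u)=\sum_{t=1}^T(f_t(x_t)-f_t(u))$.

In the Stochastically Extended Adversarial (SEA) model of Sachs et al.~\cite{sachs}, each loss is drawn from a distribution chosen by an adversary. Point masses give adversarial OCO, and a fixed distribution gives stochastic optimization. When the expected losses are smooth, the regret is governed by the cumulative variance $\sigma^2_{1:T}$ of the gradients and the cumulative variation $\Sigma^2_{1:T}$ of their means.

The first algorithms for this model were tuned with the diameter $D$ of $\cX$ and the Lipschitz constant $G$. Wang et al.~\cite{wang} set out to remove this knowledge. Their main theorem is a \emph{comparator-adaptive} bound, for unknown and possibly infinite $D$, based on a three-layer ensemble. A second algorithm is also \emph{Lipschitz-adaptive} and has a weaker bound. Zhao et al.~\cite{zhao} later found a simpler route and sharper bounds, for losses that are smooth on the whole space or on an enlargement of $\cX$. We prove both bounds of~\cite{wang}, under the original assumptions, by a direct calculation.

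\begin{table}[t]
\centering\small
\caption{Routes to parameter-free regret bounds in the SEA model.}
\label{tab:compare}
\smallskip
\begin{tabularx}{\textwidth}{lccc>{\raggedright\arraybackslash}X}
\toprule
\textbf{Algorithm} & \shortstack{\textbf{Free}\\\textbf{of $D$}} & \shortstack{\textbf{Free}\\\textbf{of $G$}} & \shortstack{\textbf{Smoothness}\\\textbf{only on $\cX$}} & \textbf{Ingredients}\\
\midrule
CA-OONS~\cite{wang} & \Yes & \No & \Yes & Online Newton steps, a grid of radii, two layers of multi-scale experts\\
CLA-OONS~\cite{wang} & \Yes & \Yes & \Yes & Online Newton steps, clipping, growing domains, restarts\\
Zhao et al.~\cite[Section 3.1]{zhao} & \Yes & \Yes & \No & Regularizer and stability analysis of~\cite{jacobsen}, virtual clipping, negative Bregman terms\\
\textbf{Algorithm~\ref{alg:main}} & \Yes & \Yes & \Yes & Strong convexity on a ball, AM--GM\\
\bottomrule
\end{tabularx}
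\end{table}

\paragraph{Main Contributions.} Table~\ref{tab:compare} compares our argument with the earlier ones.
\begin{enumerate}[leftmargin=*,label=(\arabic*)]
\item We analyze optimistic follow-the-regularized-leader (FTRL) with the regularizer $\|x\|^2+(1+s\|x\|)\ln(1+s\|x\|)$, where $s$ tracks the accumulated prediction error. One inequality handles the unknown comparator, the unknown Lipschitz constant and the constraint set, and it leaves a negative movement term (Theorem~\ref{thm:path}).
\item Taking expectations gives the comparator-adaptive bound of~\cite[Theorem 4.1]{wang} (Theorem~\ref{thm:main}). The constants are explicit and dimension-free, one gradient is queried per round, and $G$ and $T$ need not be known.
\item The comparator- and Lipschitz-adaptive bound of~\cite[Theorem 4.5]{wang} follows for the same algorithm (Corollary~\ref{cor:free}).
\end{enumerate}
We prove that these bounds are attainable, and do not prove them for the particular algorithms of~\cite{wang}. For the first bound some change of algorithm is needed: Appendix~\ref{app:example} gives an instance on which the guarantees stated for the components of CA-OONS force linear regret.

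\subsection{Related Work}
Regret bounds in terms of gradient variation go back to Chiang et al.~\cite{chiang}, who predict each gradient by the previous one and cancel the resulting smoothness error with a negative movement term; see also~\cite{syrgkanis}. Sachs et al.~\cite{sachs} and Chen et al.~\cite{chen} carried this cancellation to the SEA model. Our passage from Theorem~\ref{thm:path} to Theorem~\ref{thm:main} is their argument. Optimistic FTRL is due to Rakhlin and Sridharan~\cite{rakhlin}, and the telescoping sum we use is standard~\cite{joulani,orabona}.

Comparator-adaptive learning has long relied on exponential potentials and on the dual regularizers, which grow like $\|x\|$ times a logarithmic factor~\cite{streeter,orabona}. We take from Jacobsen and Cutkosky~\cite{jacobsen} the idea that the growth of such a regularizer over time can pay for a stability term proportional to the norm of the iterate. A coordinatewise version of our shifted entropy, with its strong convexity on bounded sets, appears in Shao et al.~\cite{shao}. For unknown $G$, Cutkosky~\cite{cutkosky} introduced a clipping reduction, and Cutkosky and Mhammedi~\cite{fully} used quadratic regularization to obtain $\tO(G\|u\|\sqrt T+\|u\|^2+G^2)$. Recent constructions use conic lifting~\cite{conic} or optimistic betting with known bounds on the prediction errors~\cite{radiant}.

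The closest work is that of Zhao et al.~\cite{zhao}. They already run optimistic FTRL with the sum of a quadratic and a comparator-adaptive regularizer, and they observe that the quadratic absorbs unexpectedly large gradients. That design is theirs. Their regularizer, taken from~\cite{jacobsen}, is the integral of a constrained minimum over step sizes. It is tuned by a running maximum, two sums of clipped errors and a decreasing scale sequence. To exploit smoothness they use the negative Bregman terms of Yan et al.~\cite{yan}, which require smoothness beyond $\cX$. Yu and Zhao~\cite{yu} remove that requirement on bounded domains. Our contribution is a regularizer and a one-round estimate for which the clipping, the tuning sequences and the stability analysis of~\cite{jacobsen} are all unnecessary.

\section{Problem Setup and Preliminaries}\label{sec:setup}
We recall the model, state the two bounds to be proved, and describe the obstacle.

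\subsection{Problem Setup of the SEA Model}
The set $\cX\subseteq\R^d$ is closed and convex and may be unbounded. It contains the origin, which is the starting point here as in~\cite{wang}. In round $t$ the learner picks $x_t\in\cX$ and the environment picks a distribution $\cD_t$ over differentiable functions. Both choices may depend on the past. Conditionally on the past and on these choices, $f_t$ is drawn from $\cD_t$, and the learner observes $g_t=\nabla f_t(x_t)$. Write $F_t(x)=\E_{f\sim\cD_t}[f(x)]$ and $\nabla F_t(x)=\E_{f\sim\cD_t}[\nabla f(x)]$, with $\nabla F_0=0$. The \emph{cumulative stochastic variance} and the \emph{cumulative adversarial variation} are
\begin{align*}
\sigma^2_{1:T}&=\E\sum_{t=1}^T\sup_{x\in\cX}\E_{f\sim\cD_t}\|\nabla f(x)-\nabla F_t(x)\|^2,&
\Sigma^2_{1:T}&=\E\sum_{t=1}^T\sup_{x\in\cX}\|\nabla F_t(x)-\nabla F_{t-1}(x)\|^2.
\end{align*}
Corollary~\ref{cor:free} also involves the first-moment quantities
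\begin{align*}
\sigma_{1:T}&=\E\sum_{t=1}^T\sup_{x\in\cX}\E_{f\sim\cD_t}\|\nabla f(x)-\nabla F_t(x)\|,&
\mathfrak G_{1:T}&=\E\sum_{t=1}^T\sup_{x\in\cX}\|\nabla F_t(x)\|.
\end{align*}
The comparator $u$ is deterministic. The assumptions are those of~\cite[Theorems 4.1 and 4.5]{wang}.

\begin{assumption}[Bounded gradients]\label{ass:G}
$\|\nabla f_t(x)\|\le G$ for every $t$ and every $x\in\cX$.
\end{assumption}
\begin{assumption}[Smoothness]\label{ass:L}
Each $\nabla F_t$ is $L$-Lipschitz on $\cX$.
\end{assumption}
\begin{assumption}[Convexity]\label{ass:C}
Each $F_t$ is convex on $\cX$.
\end{assumption}
The sampled losses $f_t$ need not be convex or smooth.

\paragraph{Notations.} All norms are Euclidean. A function $H$ is $\mu$-strongly convex if $H-\frac\mu2\|\cdot\|^2$ is convex. The symbol $\tO$ suppresses factors polylogarithmic in $T$, $G$ and $\|u\|$. Following~\cite{wang}, we also treat $L$ as a constant in~\eqref{eq:target1} and~\eqref{eq:target2}, and $G$ as a constant in~\eqref{eq:target1}.

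\subsection{Existing Results for the SEA Model}
\paragraph{Unknown diameter.} For a learner who knows $G$, Theorem 4.1 of~\cite{wang} states the bound
\begin{equation}\label{eq:target1}
\E[\regret_T(u)]\le\tO\Big(\|u\|^2+\|u\|\big(\sqrt{\sigma^2_{1:T}}+\sqrt{\Sigma^2_{1:T}}\big)\Big).
\end{equation}
An additive term is implicit here. Indeed, on $\R$, nonpositive expected regret at $u=0$ for all linear losses forces $\E x_t=0$ by induction on $t$, and hence linear regret at $u=1$. The argument in~\cite[Appendix D.4]{wang} replaces $\|u\|$ by $2$ whenever $\|u\|\le2$. We prove the stronger form that keeps the factor $\|u\|$ for every $u$ and adds only $\tO(1)$.

\paragraph{Unknown diameter and Lipschitz constant.} Theorem 4.5 of~\cite{wang} states the bound
\begin{equation}\label{eq:target2}
\E[\regret_T(u)]\le\tO\Big(\|u\|^2\big(\sqrt{\sigma^2_{1:T}}+\sqrt{\Sigma^2_{1:T}}\big)+G^2\|u\|^2+\|u\|^4+G\|u\|^3+G^2\sqrt{\sigma_{1:T}+\mathfrak G_{1:T}}\Big).
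\end{equation}
Here $G\ge1$ is understood, since the proof there starts from the scale estimate $1$ and bounds all scale estimates by $O(G)$.

\paragraph{Key Challenge.} A quadratic regularizer provides the negative movement term. To control the prediction errors, however, its weight must grow like their root sum of squares, and this weight multiplies $\|u\|^2$. A nearly linear regularizer has the right value at $u$, but its curvature decays away from the origin. Its stability cost then grows with the iterates, and it is usually controlled through an advance bound on the next prediction error, as in the third-derivative stability lemma of~\cite[Lemma 2]{jacobsen}.

\section{Optimistic FTRL for the SEA Model}\label{sec:ftrl}
Algorithm~\ref{alg:main} is built from the function
\[
h(z)=(1+z)\ln(1+z),\qquad z\ge0,
\]
which satisfies $h(0)=0$, $h'(z)\ge1$ and $h''(z)=1/(1+z)$.

\begin{algorithm}[ht]
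\caption{Parameter-free optimistic FTRL}\label{alg:main}
\textbf{Initialize:} $g_0=0$ and $s_0=1$.
\begin{algorithmic}[1]
\FOR{$t=1,2,\dots$}
\STATE Play $x_t=\argmin_{x\in\cX}\big\{\inner{\theta_t}{x}+\|x\|^2+h(s_{t-1}\|x\|)\big\}$, where $\theta_t=g_{t-1}+\sum_{i=1}^{t-1}g_i$.
\STATE Observe $g_t$ and set $s_t=\sqrt{s_{t-1}^2+\|g_t-g_{t-1}\|^2}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The objective is continuous and strongly convex, so it has a unique minimizer, and $x_1=0$. The following guarantee holds for every sequence of vectors $g_t$. It is proved in Appendix~\ref{app:ftrl}.

\begin{theorem}\label{thm:path}
If $\|g_t\|\le G$ for all $t\le T$, then for every $u\in\cX$ Algorithm~\ref{alg:main} satisfies
\begin{equation}\label{eq:path}
\sum_{t=1}^T\inner{g_t}{x_t-u}\le\|u\|^2+h(s_T\|u\|)+(1+8G^2)\ln s_T-\frac12\sum_{t=2}^T\|x_t-x_{t-1}\|^2 .
\end{equation}
\end{theorem}

\begin{remark}[Why no clipping is needed]
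Let $\Delta=s_t-s_{t-1}$. However large the prediction error is, it satisfies
\[
\|g_t-g_{t-1}\|\le\sqrt{2s_{t-1}\Delta}+\Delta.
\]
The first term is a geometric mean of $s_{t-1}$, which sets the curvature of the regularizer, and $\Delta$, which sets its growth in this round. AM--GM divides the cost between the two. What remains does not depend on the norm of the iterates, and the quadratic reduces it to a logarithmic total.
\end{remark}

\begin{remark}[Computation]
Each round solves one strongly convex problem over $\cX$. For $\cX=\R^d$, write $s=s_{t-1}$. Then $x_t=0$ if $\|\theta_t\|\le s$. Otherwise $x_t=-z\theta_t/\|\theta_t\|$, where $z>0$ solves the monotone scalar equation $2z+s+s\ln(1+sz)=\|\theta_t\|$.
\end{remark}

\section{Parameter-free Guarantees for the SEA Model}\label{sec:sea}
We now run Algorithm~\ref{alg:main} with $g_t=\nabla f_t(x_t)$. The proofs are in Appendix~\ref{app:sea}.

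\subsection{Comparator-adaptive Bound}
\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:G}--\ref{ass:C} hold. For $T\ge1$ and $u\in\cX$, put $S=\sqrt{1+4G^2T}$ and $\Lambda=1+\ln(1+S\|u\|)$. Then Algorithm~\ref{alg:main} satisfies
\begin{equation}\label{eq:main}
\E[\regret_T(u)]\le\Big(1+\frac{L^2\Lambda^2}{2}\Big)\|u\|^2+\Lambda\|u\|\Big(1+2\sqrt{\sigma^2_{1:T}}+\sqrt{\Sigma^2_{1:T}}\Big)+(1+8G^2)\ln S .
\end{equation}
\end{theorem}
Since $\|u\|\le1+\|u\|^2$, this is~\eqref{eq:target1} with an additive $\tO(1)$. On a bounded domain, $\|u\|\le D$ also gives the rate of~\cite[Theorem 3.2]{wang}.

\begin{remark}[Dependence on $G$ and $L$]
The coefficient of $\|u\|^2$ hidden in the analysis of~\cite{wang} is $\tO(G^2+L^2/G^2)$. A learner who knows $G$ obtains the same coefficient from~\eqref{eq:main} by running Algorithm~\ref{alg:main} on the losses $f_t/G^2$.
\end{remark}

\subsection{Comparator- and Lipschitz-adaptive Bound}
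Algorithm~\ref{alg:main} never uses $G$, so Theorem~\ref{thm:main} is already Lipschitz-adaptive. Its leading term is linear in $\|u\|$ up to a logarithm, whereas that of~\eqref{eq:target2} is quadratic. Comparing the remaining terms gives the second bound of~\cite{wang}.

\begin{corollary}\label{cor:free}
Under Assumptions~\ref{ass:G}--\ref{ass:C} with $G\ge1$, Algorithm~\ref{alg:main} satisfies~\eqref{eq:target2} for every $T\ge1$ and $u\in\cX$.
\end{corollary}

\begin{remark}[Comparison on $\R^d$]
When the losses are smooth on all of $\R^d$, the bounds of Zhao et al.~\cite{zhao} are sharper than~\eqref{eq:main}. They have the square root of a logarithm in the leading term, have $L$ in place of $L^2$, and measure the variation at $u$ only. In that setting we claim only a simpler proof of~\eqref{eq:target1} and~\eqref{eq:target2}.
\end{remark}

\section{Conclusions and Future Work}
Both parameter-free bounds of~\cite{wang} follow from one update and one inequality per round, on any closed convex domain containing the origin. It would be interesting to find an equally short argument with $\sqrt\Lambda$ in place of $\Lambda$. Another question is whether the dependence on an unknown $L$ can be made linear when smoothness holds only on $\cX$.

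\appendix

\section{Omitted Details of Section~\ref{sec:ftrl}}\label{app:ftrl}

\subsection{Auxiliary Lemma}
\begin{lemma}\label{lem:growth}
Let $s>0$ and $\theta\in\R^d$, and let $x$ minimize $H(v)=\inner{\theta}{v}+\|v\|^2+h(s\|v\|)$ over $\cX$. For $y\in\cX$, put $r=\|y-x\|$ and $M=1/s+\|y\|+r$. Then
\[
H(y)-H(x)\ge r^2+\frac{sr^2}{2M}.
\]
\end{lemma}
\begin{proof}
On $[0,\|y\|+r]$, the function $q(z)=h(sz)-\frac{s}{2M}z^2$ has $q''(z)=\frac{s}{1/s+z}-\frac sM\ge0$ and $q'(0)>0$, so it is convex and increasing. Hence $q(\|\cdot\|)$ is convex on the ball of radius $\|y\|+r$ about the origin, which contains $x$ and $y$. On this ball $H$ is therefore $\mu$-strongly convex with $\mu=2+s/M$. For $0<\lambda<1$,
\[
0\le H(x+\lambda(y-x))-H(x)\le\lambda\big(H(y)-H(x)\big)-\tfrac\mu2\lambda(1-\lambda)r^2 .
\]
Divide by $\lambda$ and let $\lambda\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:path}}
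\begin{proof}
Let $P_t(x)=\sum_{i=1}^t\inner{g_i}{x}+\|x\|^2+h(s_t\|x\|)$. We show that for $1\le t\le T$ and every $y\in\cX$,
\begin{equation}\label{eq:step}
P_t(y)-P_{t-1}(x_t)-\inner{g_t}{x_t}\ge\frac12\|y-x_t\|^2-(1+8G^2)\ln\frac{s_t}{s_{t-1}} .
\end{equation}
Summing~\eqref{eq:step}, with $y=x_{t+1}$ for $t<T$ and $y=u$ for $t=T$, gives~\eqref{eq:path}, because $P_0(x_1)=0$ and $s_0=1$.

Fix $t$ and $y$, and write
\[
s=s_{t-1},\qquad\Delta=s_t-s,\qquad a=\|g_t-g_{t-1}\|,\qquad r=\|y-x_t\|,\qquad M=1/s+\|y\|+r .
\]
The point $x_t$ minimizes $P_{t-1}+\inner{g_{t-1}}{\cdot}$ over $\cX$. Lemma~\ref{lem:growth} and $h'\ge1$ give, respectively,
\begin{align*}
P_{t-1}(y)-P_{t-1}(x_t)&\ge\inner{g_{t-1}}{x_t-y}+r^2+\frac{sr^2}{2M},\\
P_t(y)-P_{t-1}(y)&\ge\inner{g_t}{y}+\Delta\|y\| .
\end{align*}
Since $a^2=2s\Delta+\Delta^2$, Cauchy--Schwarz and AM--GM give
\[
\inner{g_t-g_{t-1}}{x_t-y}\le ar\le r\sqrt{2s\Delta}+\Delta r\le\frac{sr^2}{2M}+\Delta M+\Delta r .
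\]
By these three inequalities, the left side of~\eqref{eq:step} is at least
\[
r^2+\Delta\|y\|-\Delta M-\Delta r=r^2-2\Delta r-\frac\Delta s\ge\frac{r^2}2-\Big(2\Delta^2+\frac\Delta s\Big).
\]
Finally, $s\ge1$ and $\Delta(s_t+s)=a^2\le4G^2$, so
\[
2\Delta^2+\frac\Delta s=\frac{\Delta}{s_t}\Big(1+2\Delta s_t+\frac\Delta s\Big)\le\frac{\Delta}{s_t}(1+2a^2)\le(1+8G^2)\ln\frac{s_t}{s},
\]
where the last step uses $\Delta/s_t=1-s/s_t\le\ln(s_t/s)$. This proves~\eqref{eq:step}.
\end{proof}

\section{Omitted Details of Section~\ref{sec:sea}}\label{app:sea}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Comparing the objective at $x_t$ and at $0$ gives $\|x_t\|\le\|\theta_t\|\le tG$, so all expectations below are finite. Since $x_t$ is chosen before $f_t$ is drawn and $F_t$ is convex,
\begin{equation}\label{eq:linear}
\E[\regret_T(u)]=\E\sum_{t=1}^T\big(F_t(x_t)-F_t(u)\big)\le\E\sum_{t=1}^T\inner{\nabla F_t(x_t)}{x_t-u}=\E\sum_{t=1}^T\inner{g_t}{x_t-u}.
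\end{equation}
The same conditioning shows that $\xi_t=g_t-\nabla F_t(x_t)$ satisfies $\E\sum_{t=1}^T\|\xi_t\|^2\le\sigma^2_{1:T}$. With $\xi_0=x_0=0$, we have for every $t\ge1$
\[
g_t-g_{t-1}=\xi_t-\xi_{t-1}+\big(\nabla F_t(x_t)-\nabla F_{t-1}(x_t)\big)+\big(\nabla F_{t-1}(x_t)-\nabla F_{t-1}(x_{t-1})\big).
\]
Let $\rho=(\E\sum_{t=2}^T\|x_t-x_{t-1}\|^2)^{1/2}$. Jensen's inequality, the triangle inequality for the norm $(\E\sum_t\|v_t\|^2)^{1/2}$, and Assumption~\ref{ass:L} give
\[
\E s_T\le1+\Big(\E\sum_{t=1}^T\|g_t-g_{t-1}\|^2\Big)^{1/2}\le1+2\sqrt{\sigma^2_{1:T}}+\sqrt{\Sigma^2_{1:T}}+L\rho .
\]
Moreover $s_T\le S$ and $h(z)\le z(1+\ln(1+z))$, so $h(s_T\|u\|)\le\Lambda\|u\|s_T$. By~\eqref{eq:linear} and Theorem~\ref{thm:path},
\[
\E[\regret_T(u)]\le\|u\|^2+\Lambda\|u\|\Big(1+2\sqrt{\sigma^2_{1:T}}+\sqrt{\Sigma^2_{1:T}}\Big)+(1+8G^2)\ln S+\Big(L\Lambda\|u\|\rho-\frac{\rho^2}2\Big).
\]
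The last bracket is at most $L^2\Lambda^2\|u\|^2/2$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:free}}
\begin{proof}
Put $K=\sigma_{1:T}+\mathfrak G_{1:T}$ and $W=\sqrt{\sigma^2_{1:T}}+\sqrt{\Sigma^2_{1:T}}$. Differences of gradients have norm at most $2G$, so $\sigma^2_{1:T}\le2G\sigma_{1:T}$ and $\Sigma^2_{1:T}\le4G\mathfrak G_{1:T}$. Hence $W\le\sqrt{8GK}$.

If $K\ge1$, then $1+G^2+W=O(G^2\sqrt K)$. Using $\|u\|\le1+\|u\|^2$, the right side of~\eqref{eq:main} is $\tO(\|u\|^2W+\|u\|^2+G^2\sqrt K)$, which gives~\eqref{eq:target2}.

If $K<1$, note that $\ln s_T\le s_T-1\le2\sum_{t=1}^T\|g_t\|$, so $\E\ln s_T\le2K$. Then~\eqref{eq:linear} and~\eqref{eq:path} give $\E[\regret_T(0)]\le18G^2K$. Since $\E\sum_t(F_t(0)-F_t(u))\le\|u\|\mathfrak G_{1:T}$, we get $\E[\regret_T(u)]\le(18G^2+\|u\|)K=O(\|u\|^2+G^2\sqrt K)$.
\end{proof}

\section{Why the Algorithm Is Changed}\label{app:example}
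Nothing above depends on this appendix. CA-OONS plays a convex combination $x_t=\sum_jw_{t,j}x_t^j$ of base iterates with $\|x_t^j\|\le2^j$, $j\ge1$. It learns the weights from the losses $\ell_t^j=\inner{\nabla f_t(x_t^j)}{x_t^j}$. Its regret decomposition~\cite[Appendix D.2]{wang} multiplies the inequality $f_t(x_t^j)-f_t(0)\le\ell_t^j$ by $w_{t,j}-\mathbf 1\{j=i\}$, which can be negative for the reference learner $j=i$. The following example shows that the conclusion is affected.

\begin{proposition}
Let $\cX=\R$ and $f_t=f$ for all $t$, where $f(4)=0$ and $f'(x)=\max\{-4,\min\{4,x-4\}\}$. Let $x_t$ and $\ell_t^j$ be as above, and suppose that
\[
\sum_{t=1}^T\big(f(x_t^1)-f(2)\big)\le o(T)\qquad\text{and}\qquad\sum_{t=1}^T\big(\inner{w_t}{\ell_t}-\ell_t^1\big)\le o(T).
\]
Then $\regret_T(4)\ge(9/8-o(1))T$.
\end{proposition}
\begin{proof}
The function $xf'(x)$ equals $x(x-4)$ on $[0,8]$ and $4|x|$ elsewhere. It is thus at least $2x-9$ on $\R$. On $[-2,2]$ it is at most $-4+4(2-x)\le-4+2(f(x)-f(2))$, by convexity and $f'(2)=-2$. Therefore
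\[
\sum_{t=1}^T(2x_t-9)\le\sum_{t=1}^T\inner{w_t}{\ell_t}\le\sum_{t=1}^T\ell_t^1+o(T)\le-4T+o(T).
\]
The average $\bar x$ of the $x_t$ is then at most $5/2+o(1)$. Since $f$ is convex and decreases on $(-\infty,4]$, we have $\regret_T(4)\ge Tf(\bar x)\ge(9/8-o(1))T$.
\end{proof}

\paragraph{Remark.} The two hypotheses follow from the guarantees stated for the base learner and the meta algorithm in~\cite[Theorem 3.2 and Lemma D.1]{wang}. On this instance $G=4$, $L=1$, $\sigma^2_{1:T}=0$ and $\Sigma^2_{1:T}=16$, so~\eqref{eq:target1} requires polylogarithmic regret. By Theorem~\ref{thm:main}, Algorithm~\ref{alg:main} achieves it.

\end{document}
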